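# Representative Sequential Selection Using Learned Acceptance Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Applicants arrive one at a time from an unknown distribution and must be accepted or rejected on arrival. The accepted set should match given targets on $d$ attributes, although the applicant population does not. Existing methods that accept applicants at nearly the best possible rate either miss the targets by about $\sqrt T$ after $T$ arrivals or have guarantees that depend on a regularity constant of the distribution. We determine the optimal trade-off between acceptance rate and imbalance, up to logarithmic factors. A polynomial-time online algorithm attains a $1-\epsilon$ fraction of the optimal rate and keeps the Euclidean imbalance at $\tilde O(\sqrt d/\epsilon)$ at all times, for every distribution. A matching lower bound holds even for a decision maker who knows the distribution and sees all applicants in advance. In particular, a committee of $K$ members can be selected online with representation error $\tilde O(1/K)$ while screening nearly the minimum number of applicants.

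## 1 Introduction

Citizens' assemblies, clinical cohorts, and training sets are often assembled from a stream of candidates that does not resemble the population to be represented. The decision maker can correct the bias by rejecting candidates, but screening is costly and decisions cannot be revised.

Such a procedure can be representative in two senses. 1) **In expectation:** the distribution of an accepted applicant meets the targets. 2) **In realization:** the set actually accepted meets them. This paper concerns the second sense.

Do *et al.* [2] formulated the trade-off between representativeness and screening cost for a committee of $K$ members, and analyzed three methods.

- A greedy method has representation error $O(1/K)$, but its screening time can be arbitrarily large.
- If the distribution is known, a stationary method has the optimal screening time, but its error is of order $1/\sqrt K$.
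- If the distribution is unknown, an optimistic method has regret and imbalance $\tilde O(\sqrt{|\mathcal X|T})$ after $T$ arrivals. Here $|\mathcal X|$ is the number of applicant types, which is exponential in the number of attributes.

These results leave open whether the error of the first method and the screening time of the second can be obtained together, uniformly over distributions. We show that they can, up to logarithmic factors in the error and a factor $1+\epsilon$ in the time, even when the distribution is unknown.

Our starting point is an idea of Khalili *et al.* [1], who study the fair selection of one applicant from a known distribution. They observe that fairness of the selected applicant is a *homogeneous* linear equation in the acceptance probabilities. All these probabilities can therefore be scaled down without affecting fairness. They use this freedom, as in the Charnes–Cooper transformation [3], to turn a ratio objective into a linear program.

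We use the same freedom for control. After a fair policy is scaled by $1-\beta$, each of its nonzero acceptance probabilities can move both up and down. This room exists for every distribution, and we show that it can replace the strict feasibility (Slater) condition of constrained online optimization. The contributions are as follows.

1. We identify a condition, *correctability*, under which a small feedback term keeps the imbalance of a policy polylogarithmic in the horizon. The policy itself may be biased.
2. We show that a nearly optimal correctable policy can be learned from samples of any distribution.
3. We obtain an online algorithm with relative efficiency loss $\epsilon$ and imbalance $\tilde O(\sqrt d/\epsilon)$, and we prove that $\Omega(\sqrt d/\epsilon)$ is necessary.
4. We apply the result to committee selection, to the average quality of the selected applicants, and to inequality constraints without slack.

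**Related work.** Besides [1, 2], three lines of work are close to ours.

1. *Online optimization with long-term constraints.* The usual guarantee is $\tilde O(\sqrt T)$ for both regret and violation [4, 5]. It is known for equality constraints under a Lagrange multiplier assumption [6], and without Slater's condition [7]. The last two papers treat the harder setting in which one acts before seeing the constraint. Lyapunov drift methods give violation $O(1/\epsilon)$ at efficiency loss $\epsilon$ [8], with a constant that depends on the distribution through a Slater-type margin. Our bounds contain no such constant.
2. *Online thinning.* Discarding a small fraction of a stream gives polylogarithmic discrepancy when the stream is uniform [9, 10], or when two streams share a distribution [11, 12]. In these problems the stream is already centered, so no bias has to be learned. Their bounds concern boxes and do not follow from ours. Biased samples are treated in [13], but offline.
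3. *Online vector balancing.* These algorithms may negate a vector [14, 15], which is impossible in selection.

Several ingredients are borrowed. The feedback rule adapts the self-balancing walk of Alweiss *et al.* [14]. Solving a program on all arrivals so far and using the coordinate of the newest one is due to Kesselheim *et al.* [16]. Our concentration argument combines PAC-Bayesian inequalities for martingales [17], Gaussian perturbations of linear predictors [18], and PAC-Bayesian chaining [19]. It yields an offset bound in the sense of [20].

Section 2 sets up the model. Section 3 treats selection with a given policy. Section 4 learns the policy and states the matching bounds. Section 5 gives applications, and the proofs are in the appendix.

## 2 Model

Applicant $t=1,2,\ldots$ is described by $Z_t=(V_t,Y_t)$. The vector $V_t\in\mathbb R^d$ is the deviation of the applicant's attributes from the target and satisfies $\|V_t\|\le1$. The number $Y_t\in[0,1]$ is a score, for example the output of a pre-trained model. The $Z_t$ are i.i.d. copies of $Z=(V,Y)$, whose distribution $P$ is arbitrary and unknown. Norms are Euclidean unless indicated, and $C$ denotes an absolute constant that may change between statements.

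**Selection Procedure.** After seeing $Z_t$, the decision maker irrevocably accepts ($S_t=1$) or rejects ($S_t=0$). Write
$$K_t=\sum_{i\le t}S_i,\qquad W_t=\sum_{i\le t}S_iY_i,\qquad D_t=\sum_{i\le t}S_iV_i .$$

**Fairness Metric.** The *imbalance* at time $t$ is $\|D_t\|$. The average attribute vector of the accepted set is at distance $\|D_t\|/K_t$ from the target.

**Efficiency Metric.** A *policy* is a measurable function $h$ that assigns an acceptance probability $h(z)\in[0,1]$ to each applicant. Inside expectations we write $h$ for $h(Z)$.

**Definition 1 (Balanced policy).** A policy is *balanced* if $\mathbb E[hV]=0$. Given a cap $\rho\in(0,1]$ on the acceptance rate, let
$$\mathrm{OPT}=\max\{\mathbb E[hY]:\ \mathbb E[hV]=0,\ \mathbb E[h]\le\rho\}.$$
When $Y\equiv1$ and $\rho=1$, we denote this value by $g^*$.

The maximum is attained by weak-\* compactness. Allowing $h$ to use further features does not change it, since one can condition on $Z$.

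The rate $g^*$ is also the right benchmark for adaptive procedures. Suppose a procedure fills $K$ seats at a time $\tau$ with $\mathbb E\tau<\infty$ and $\mathbb E D_\tau=0$. If $h_t$ is its acceptance rule at time $t$ given the past, then $h(z)=\mathbb E[\sum_{t\le\tau}h_t(z)]/\mathbb E\tau$ is balanced and has rate $K/\mathbb E\tau$. Hence $\mathbb E\tau\ge K/g^*$.

Two natural methods show the difficulty. Running the best balanced policy makes $D_t$ a random walk, which is typically of order $\sqrt t$. The standard drift rule accepts when $\langle D_{t-1},V_t\rangle\le Y_t/\epsilon$. If $d=1$, $Y\equiv1$, and $V$ is uniform on $\{0,T^{-1/2}\}$, this rule accepts all of the first $T$ applicants and has expected imbalance $\sqrt T/2$.

## 3 Selection Using a Given Policy

Fix a horizon $n$ and a number $\beta\in(0,1/10]$. Let
$$q(s)=\min\{s^2,1\},\qquad \operatorname{clip}(s)=\max\{-1,\min\{s,1\}\}.$$
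A policy learned from $n$ samples typically has bias $\mathbb E[hV]$ of order $n^{-1/2}$, which accumulates to $\sqrt n$ over $n$ steps. We therefore need a condition on the direction of the bias as well as its size.

**Definition 2 (Correctable policy).** A policy $h$ is *$\Lambda$-correctable* if, for every $w\in\mathbb R^d$,
$$|\langle w,\mathbb E[hV]\rangle|\le\frac\beta4\,\mathbb E\big[h\,q(\langle w,V\rangle)\big]+\frac{\Lambda}{\beta n}\big(d+\|w\|^2\big).\tag{1}$$

Informally, the bias may be large only in directions where the policy accepts enough applicants to cancel it. A balanced policy is $\Lambda$-correctable for every $\Lambda\ge0$.

**Feedback Rule.** Set $\eta=\beta/(16\Lambda)$ and $D_0=0$. Accept applicant $t$ with probability
$$h(Z_t)\Big(1-\beta-\beta\operatorname{clip}\big(\eta\langle D_{t-1},V_t\rangle\big)\Big).\tag{2}$$
This probability lies between $(1-2\beta)h(Z_t)$ and $h(Z_t)$.

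**Theorem 1.** *Let $\Lambda\ge L\ge1$, and let $h$ be $\Lambda$-correctable. With probability at least $1-8dn^2e^{-L}$, rule (2) satisfies, for all $t\le n$,*
$$\|D_t\|\le\frac{24\Lambda\sqrt d}{\beta},\qquad W_t\ge(1-3\beta)\,t\,\mathbb E[hY]-\frac L\beta,\qquad K_t\le(1+\beta)\,t\,\mathbb E[h]+\frac L\beta .$$

The theorem assumes nothing about the covariance of $V$. In a direction where the feedback is weak, the noise it must cancel is weak as well.

## 4 Selection Using a Learned Policy

### 4.1 Learning a correctable policy

Let $L\ge\ln(100n^3)$ and $R=24L\sqrt d/\beta$. For a pool of $j\le n$ applicants $z_i=(v_i,y_i)$, consider the convex program
$$\max_{x\in[0,1]^j}\ \sum_{i\le j}x_iy_i\quad\text{s.t.}\quad\Big\|\sum_{i\le j}x_iv_i\Big\|\le R,\qquad\sum_{i\le j}x_i\le(1+\beta)\rho j+\frac L\beta.\tag{3}$$
Its feasible set contains $[0,1/j]^j$, so a feasible point within an additive $1$ of the optimum can be found in polynomial time.

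We shuffle the pool uniformly before calling the solver, and let $x(z_1,\ldots,z_j)$ be the expected output, listed in the original order. This vector is feasible and within $1$ of the optimum. It is also *equivariant*: permuting the pool permutes its coordinates in the same way.

Given $Z_1,\ldots,Z_n$, define
$$\hat h_n(z)=\frac1n\sum_{j=1}^n x_j(Z_1,\ldots,Z_{j-1},z).\tag{4}$$
A coin with bias $\hat h_n(z)$ can be tossed by drawing $j$ uniformly and calling the solver once.

**Theorem 2.** *With probability at least $1-28dn^2e^{-L}$ over $Z_1,\ldots,Z_n$, the policy $\hat h_n$ is $\Lambda$-correctable for $\Lambda=25000L^3$, and*
$$\mathbb E[\hat h_nY]\ge(1-5\beta)\,\mathrm{OPT}-\frac{4L^2}{\beta n},\qquad\mathbb E[\hat h_n]\le(1+4\beta)\rho+\frac{4L^2}{\beta n}.$$
*Here the expectations are over a fresh applicant.*

The solution of (3) may change sharply when one applicant is replaced, and the proof does not require stability. It analyzes one sequence of decisions in both directions of time. Forward in time, the conditional means add up to the bias of $\hat h_n$. Backward in time, they are controlled by the constraints of (3).

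### 4.2 The online algorithm

Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, put
$$\beta=\epsilon/10,\qquad L_t=\ln(100\,d\,t^3/\delta).$$
Reject the first applicant. Then, for $n=1,2,4,\ldots$, run the following phase.

1. Form $\hat h_n$ from the first $n$ applicants, with $L=L_n$.
2. Process applicants $n+1,\ldots,2n$ by rule (2), with $h=\hat h_n$ and $\Lambda=25000L_n^3$. In (2), use only the imbalance accumulated during the current phase.

**Theorem 3.** *For every distribution $P$, with probability at least $1-\delta$, the following hold simultaneously for all $t\ge1$:*
$$\|D_t\|\le\frac{C\sqrt d\,L_t^4}{\epsilon},\qquad W_t\ge(1-\epsilon)\,t\,\mathrm{OPT}-\frac{CL_t^3}{\epsilon},\qquad K_t\le(1+\epsilon)\rho t+\frac{CL_t^3}{\epsilon}.$$

The algorithm needs neither the horizon nor $\mathrm{OPT}$, and it solves one convex program per applicant.

Theorem 3 extends to any norm $\|\cdot\|_X$ on $\mathbb R^d$. By John's theorem, there is a linear map $J$ with $\|Jv\|\le\|v\|_X\le\sqrt d\,\|Jv\|$. If $\|V\|_X\le1$, running the algorithm on the vectors $JV_t$ gives
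$$\|D_t\|_X\le C\,d\,L_t^4/\epsilon,\tag{5}$$
with the same guarantees on $W_t$ and $K_t$.

### 4.3 A matching lower bound

**Theorem 4.** *Let $d\ge2$, $\epsilon\le1/20$, and $T\ge d/\epsilon^2$. There is a distribution with $Y\equiv1$, $\|V\|_1\le1$, and $g^*=1$ that has the following property. Every selection from $Z_1,\ldots,Z_T$ with $\mathbb EK_T\ge(1-\epsilon)T$ satisfies*
$$\mathbb E\|D_T\|_1\ge\frac{d}{288\,\epsilon},\qquad\mathbb E\|D_T\|\ge\frac{\sqrt d}{288\,\epsilon},\qquad\mathbb E\|D_T\|_\infty\ge\frac1{288\,\epsilon}.$$
*This holds even if the selection is made with knowledge of $P$ and of all $T$ applicants.*

The theorem also applies to guarantees that hold with high probability. Suppose a rule accepts at least $(1-\epsilon/2)T$ applicants with imbalance at most $r$, with probability at least $1-\epsilon/2$. Modify it to select nobody when it fails. Theorem 4 then gives $r\ge\sqrt d/(288\epsilon)$.

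Thus the minimax Euclidean imbalance is $\tilde\Theta(\sqrt d/\epsilon)$, and (5) is optimal up to logarithms for the $\ell_1$ norm. For fixed $d$ and $0<a<1/2$, taking $\epsilon=T^{-a}$ gives regret $\tilde O(T^{1-a})$ and violation $\tilde O(T^a)$. Neither exponent can be lowered while the other is kept.

## 5 Examples

**Diverse committees.** In the model of [2], an applicant has $k$ categorical attributes with $d$ values in total, and $\pi\in\mathbb R^d$ lists the target proportions. The *representation loss* of a committee is the $\ell_\infty$ distance between its proportions and $\pi$. Let $\phi$ be the applicant's one-hot encoding, and take $V=(\phi-\pi)/\sqrt{2k}$, $Y\equiv1$, and $\rho=1$.

**Corollary 1.** *Let $g^*>0$, $\epsilon\le1/2$, and $T=\lceil(1+4\epsilon)K/g^*\rceil$. Suppose $K\ge CL_T^3/\epsilon^2$. With probability at least $1-\delta$, the algorithm fills $K$ seats within $T$ arrivals, with representation loss at most $C\sqrt{kd}\,L_T^4/(\epsilon K)$.*

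The instance in Theorem 4 consists of a single categorical attribute, so the rate $1/(\epsilon K)$ is optimal in this model up to logarithms. Table 1 compares the guarantees for large $K$.

*Table 1: Selecting a committee of size $K$.*

| Method | Needs $P$ | Applicants screened | Representation loss |
|---|---|---|---|
| Greedy [2] | No | Can be arbitrarily large | $O(d/K)$ |
| Stationary [2] | Yes | $K/g^*$ in expectation | $\tilde O(1/\sqrt K)$ |
| Optimistic [2] | No | $(1+o(1))K/g^*$ | $\tilde O\big(\sqrt{\lvert\mathcal X\rvert/(g^*K)}\big)$ |
| Corollary 1 | No | $(1+4\epsilon)K/g^*$ | $\tilde O\big(\sqrt{kd}/(\epsilon K)\big)$ |

**Quality of the selected applicants.** The objective in [1] is a ratio, namely the probability that the selected applicant is qualified. Its analogue here, with a minimum acceptance rate $\rho$ that limits the waiting time, is
$$\theta^*=\sup\big\{\mathbb E[hY]/\mathbb E[h]:\ \mathbb E[hV]=0,\ \mathbb E[h]\ge\rho\big\}.$$
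We assume that this problem is feasible. Suppose $A\in\{0,1\}$ is the applicant's group and $Y$ is the probability of being qualified given the observed data. Then $V=Y(1-2A)$ gives the equal selection constraint of [1], and further coordinates can impose further constraints.

**Corollary 2.** *On the event of Theorem 3, whenever $K_t\ge1$,*
$$\frac{W_t}{K_t}\ge(1-2\epsilon)\theta^*-\frac{CL_t^3}{\epsilon K_t}.$$
*Moreover, $K_t\ge(1-\epsilon)\rho\theta^*t-CL_t^3/\epsilon$ for all $t$.*

**One-sided quotas.** Minimum quotas take the form $\mathbb E[hV]\le0$, coordinatewise. Let $\mathrm{OPT}_\le$ be the largest value of $\mathbb E[hY]$ under these constraints. We do not assume that they can be satisfied strictly.

**Corollary 3.** *There is an online algorithm such that, for every $P$ and $T$, with probability at least $1-2\delta$,*
$$\|(D_T)_+\|\le C\sqrt d\,L_T^4/\epsilon,\qquad W_T\ge(1-2\epsilon)\,T\,\mathrm{OPT}_\le-CL_T^3/\epsilon.$$

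**Limitation and Negative Societal Impact:** 1) Arrivals are i.i.d., and $Z_t$ is observed before the decision. 2) The constants and logarithmic factors are large, so the stated bounds improve on $1/\sqrt K$ only for very large $K$. We report no experiments. 3) The dependence on $d$ is tight for $\ell_2$ and $\ell_1$, but we have not determined it for $\ell_\infty$. 4) The lower bound is a minimax statement, and its instance depends on $T$. 5) Under feedback, identical applicants who arrive at different times can receive different acceptance probabilities.

## A Appendix

### A.1 Two concentration inequalities

Given a filtration, we write $\mathbb E_{j-1}$ for expectation conditional on the first $j-1$ steps. The first lemma is standard (compare [17]).

**Lemma 1.** *Let $\zeta_j(a)\in[-1,1]$, $j\le n$, be adapted random variables that depend measurably on a parameter $a$. Fix a distribution $\mu_0$ on parameters, $\theta\in(0,1]$, and $L>0$. With probability at least $1-2e^{-L}$, every distribution $\mu$ satisfies*
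$$\Big|\int\sum_j(\zeta_j-\mathbb E_{j-1}\zeta_j)\,d\mu\Big|\le\theta\int\sum_j\mathbb E_{j-1}\zeta_j^2\,d\mu+\frac{\mathrm{KL}(\mu\|\mu_0)+L}{\theta}.\tag{6}$$
*In particular, for a single sequence $\zeta_j\in[0,1]$, with the same probability,*
$$\Big|\sum_j\zeta_j-\sum_j\mathbb E_{j-1}\zeta_j\Big|\le\theta\sum_j\mathbb E_{j-1}\zeta_j+\frac L\theta.\tag{7}$$

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence, for either sign,
$$F(a)=\pm\theta\sum_j(\zeta_j-\mathbb E_{j-1}\zeta_j)-\theta^2\sum_j\mathbb E_{j-1}\zeta_j^2$$
satisfies $\mathbb Ee^{F(a)}\le1$. By Markov's inequality, $\int e^Fd\mu_0\le e^L$ except with probability $e^{-L}$. The inequality $\int F\,d\mu\le\mathrm{KL}(\mu\|\mu_0)+\ln\int e^Fd\mu_0$ gives (6). For (7), use $\zeta_j^2\le\zeta_j$. ∎

The second lemma bounds a vector martingale by a *truncated* quadratic variation. Truncation is needed because the feedback in (2) saturates.

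**Lemma 2.** *Let $U_1,\ldots,U_n$ be adapted vectors in the unit ball of $\mathbb R^d$. Let $\gamma\in(0,1]$ and $L\ge\ln(100n^3)$. Define*
$$M=\sum_j(U_j-\mathbb E_{j-1}U_j),\qquad Q(w)=\sum_j\mathbb E_{j-1}q(\langle w,U_j\rangle),\qquad\hat Q(w)=\sum_jq(\langle w,U_j\rangle).$$
*With probability at least $1-6ne^{-L}$, every $w\in\mathbb R^d$ satisfies*
$$|\langle w,M\rangle|\le\gamma Q(w)+\frac{700L^3}{\gamma}(d+\|w\|^2),\tag{8}$$
$$|\hat Q(w)-Q(w)|\le\tfrac12Q(w)+9L(d+\|w\|^2).\tag{9}$$

*Proof.* Since $\|M\|\le2n$ and $0\le Q,\hat Q\le n$, both claims are immediate when $\|w\|>2n$. Let $\mathcal N$ be a $(1/n)$-net of the ball of radius $2n$, contained in that ball, with $|\mathcal N|\le(1+4n^2)^d\le e^{dL}$. We first treat $w\in\mathcal N$.

*Step 1: decomposition into scales.* Let $\tau_k=2^k$ and $m=\lceil\log_2(2n)\rceil$. Then $m+1\le\min\{2n,L\}$ and $\tau_m<4n$. Let $m(w)\le m$ be the least $k\ge0$ with $\tau_k\ge\|w\|$.

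For $0\le k\le m$, draw independent vectors $G_k\sim N\big(w,\frac{\tau_k^2}{2L}I\big)$, and define
$$\psi_k(x)=\operatorname{sign}(x)\,(|x|-2\tau_k)_+ .$$
Fix $u$ in the unit ball and write $s=\langle w,u\rangle$ and $s_k=\langle G_k,u\rangle$. Set
$$g_0=s-\psi_0(s_0),\qquad g_k=\psi_{k-1}(s_{k-1})-\psi_k(s_k)\ \ (k\ge1),\qquad f_k(u)=\operatorname{clip}\Big(\frac{g_k}{5\tau_k}\Big).$$

Consider the event that $|s_k-s|\le\tau_k$ for all $k\le m$. It fails with probability at most $2(m+1)e^{-L}\le1/(25n^2)$. On this event, $|\psi_k(s_k)-s|\le3\tau_k$, and $\psi_k(s_k)=0$ whenever $|s|\le\tau_k$. This has three consequences:

- $s=\sum_{k\le m(w)}g_k$.
- $|g_k|\le5\tau_k$ for every $k$.
- If $|s|\le1$, then $g_0=s$ and $g_k=0$ for $k\ge1$.

On this event we therefore have $s=\sum_{k\le m(w)}5\tau_kf_k(u)$ and $f_k(u)^2\le q(s)$. Off the event, the error in the first identity is at most $2n+10\tau_m\le42n$. Averaging over the Gaussian vectors gives, for every $u$ in the unit ball,
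$$\Big|\langle w,u\rangle-\sum_{k\le m(w)}5\tau_k\,\mathbb E_Gf_k(u)\Big|\le\frac2n,\qquad\mathbb E_Gf_k(u)^2\le q(\langle w,u\rangle)+\frac1n.\tag{10}$$

*Step 2: one application of Lemma 1 per scale.* For $k\ge1$, the function $f_k$ is determined by the parameter $(G_{k-1},G_k)$. Let $\mu_0$ be the law of this pair when $w=0$. The law of the pair for a general $w$ has divergence $\mathrm{KL}_k=5L\|w\|^2/\tau_k^2$ from $\mu_0$.

The function $f_0$ is determined by $(w,G_0)$. Let $\mu_0$ be the product of the uniform law on $\mathcal N$ and $N(0,\frac1{2L}I)$. The corresponding divergence is $\mathrm{KL}_0\le L(d+\|w\|^2)$.

Since $\tau_k<2\|w\|$ for $1\le k\le m(w)$, we obtain
$$\tau_k^2(\mathrm{KL}_k+L)\le9L(d+\|w\|^2)\qquad(0\le k\le m(w)).$$
For each $k\le m$, apply (6) to $\zeta_j=f_k(U_j)$ with $\theta=\gamma/(5L\tau_k)$. Neither $\mu_0$ nor $\theta$ depends on $w$. Using (10), we get, simultaneously for all $w\in\mathcal N$ and $k\le m(w)$,
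$$5\tau_k\Big|\mathbb E_G\sum_j\big(f_k(U_j)-\mathbb E_{j-1}f_k(U_j)\big)\Big|\le\frac\gamma L\big(Q(w)+1\big)+\frac{225L^2}{\gamma}(d+\|w\|^2).$$
There are at most $L$ scales, and the approximation error in (10) contributes at most $4$ to $\langle w,M\rangle$. Hence
$$|\langle w,M\rangle|\le\gamma Q(w)+5+\frac{225L^3}{\gamma}(d+\|w\|^2)\qquad(w\in\mathcal N).$$

*Step 3: comparison and extension.* Apply (6) to $\zeta_j=q(\langle w,U_j\rangle)$, with $\theta=1/2$ and $\mu_0$ uniform on $\mathcal N$. This gives $|\hat Q(w)-Q(w)|\le Q(w)/2+4dL$ on $\mathcal N$.

Now let $\|w\|\le2n$, and let $w'$ be a nearest point of $\mathcal N$. Replacing $w$ by $w'$ changes each of $\langle w,M\rangle$, $Q(w)$, and $\hat Q(w)$ by at most $2$. Also, $d+\|w'\|^2\le3(d+\|w\|^2)$. Inequalities (8) and (9) follow. The total failure probability is at most $2(m+2)e^{-L}\le6ne^{-L}$. ∎

### A.2 Proofs

**Proof of Theorem 1.** Let $b=\mathbb E[hV]$ and $\Gamma=\mathbb E[hVV^\top]$, so that $0\preceq\Gamma\preceq I$.

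*Step 1: score and count.* We have $\mathbb E_{i-1}[S_iY_i]\ge(1-2\beta)\mathbb E[hY]$ and $\mathbb E_{i-1}S_i\le\mathbb E[h]$. Apply (7) with $\theta=\beta$ to both sequences, for each $t\le n$. This proves the bounds on $W_t$ and $K_t$, with failure probability at most $4ne^{-L}$.

*Step 2: the noise.* Let $H=I-\beta\eta\Gamma$, and define
$$\xi_t=S_tV_t-\mathbb E_{t-1}[S_tV_t],\qquad N_0=0,\qquad N_t=HN_{t-1}+\xi_t.$$
Fix $t$ and a vector $u$ with $\|u\|\le1$. Put $\zeta_i=\langle H^{t-i}u,S_iV_i\rangle\in[-1,1]$, so that $\langle u,N_t\rangle=\sum_{i\le t}(\zeta_i-\mathbb E_{i-1}\zeta_i)$. The acceptance probability is at most $h$, so
$$\sum_{i\le t}\mathbb E_{i-1}\zeta_i^2\le\sum_{r\ge0}u^\top H^r\Gamma H^ru\le\frac1{\beta\eta}.$$
The last step uses $\sigma\sum_r(1-\beta\eta\sigma)^{2r}\le1/(\beta\eta)$ for each eigenvalue $\sigma$ of $\Gamma$. By (6) with $\theta=\beta/4$, except with probability $2e^{-L}$,
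$$\eta|\langle u,N_t\rangle|\le\frac14+\frac{4L\eta}{\beta}\le\frac12.$$

We apply this bound to the coordinate vectors. We also integrate its failure probability over $u$ distributed as $V$ and use Markov's inequality. Except with probability $2n(d+n)e^{-L}$, we obtain, for all $t\le n$,
$$\eta\|N_t\|\le\frac{\sqrt d}2,\qquad P\big\{(v,y):\eta|\langle v,N_t\rangle|>\tfrac12\big\}\le\frac1n.\tag{11}$$
The failure probabilities so far add up to at most $8dn^2e^{-L}$. The rest of the proof is deterministic given (11).

*Step 3: the remainder.* Let $w_t=\eta(D_t-N_t)$. Fix $t$, and write $w=w_{t-1}$, $a(v)=\eta\langle N_{t-1},v\rangle$, and $s(v)=\langle w,v\rangle$. With expectations over a fresh applicant, rule (2) gives
$$w_t=w+\eta(1-\beta)b-\eta\beta\,\mathbb E\big[h\,(\operatorname{clip}(a+s)-a)\,V\big].$$
Define $\kappa=\operatorname{clip}(a+s)-a$ where $|a|\le1/2$, and $\kappa=\operatorname{clip}(s)$ elsewhere. In both cases $\kappa$ has the sign of $s$, and $\min\{|s|,1/2\}\le|\kappa|\le|s|$. Thus $s\kappa\ge\kappa^2$ and $s\kappa\ge q(s)/2$. For $g=\mathbb E[h\kappa V]$, it follows that
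$$\langle w,g\rangle\ge\mathbb E[h\kappa^2]\ge\|g\|^2,\qquad\langle w,g\rangle\ge\tfrac12\mathbb E[h\,q(s)].\tag{12}$$
By (11), $\kappa$ differs from $\operatorname{clip}(a+s)-a$ only on a set of probability at most $1/n$, and there by at most $2+\sqrt d/2\le3\sqrt d$. Hence
$$w_t=w+\eta(1-\beta)b-\eta\beta g+e,\qquad\|e\|\le\frac{3\eta\beta\sqrt d}{n}\le\frac{\sqrt d}{16n}.$$

To bound $b$, apply (1) to a vector of length $\sqrt{d/n}$ parallel to $b$ and use $q(x)\le x^2$. This gives $\|b\|\le3(\Lambda/\beta)\sqrt{d/n}$. Therefore $\eta\|b\|+\|e\|\le\frac14\sqrt{d/n}$.

We now expand the square. Using $2\eta\beta\le1$ and the first part of (12),
$$\|w_t\|^2-\|w\|^2\le2\eta|\langle w,b\rangle|-\eta\beta\langle w,g\rangle+2\|w\|\|e\|+2(\eta\|b\|+\|e\|)^2 .$$
By (1) and the second part of (12), the first two terms together are at most $(d+\|w\|^2)/(8n)$. The third is at most $(d+\|w\|^2)/(16n)$, and the fourth is at most $d/(8n)$. Consequently,
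$$d+\|w_t\|^2\le\Big(1+\frac1{2n}\Big)\big(d+\|w_{t-1}\|^2\big).$$
Since $w_0=0$ and $(1+\frac1{2n})^n<2$, we have $\|w_t\|\le\sqrt d$ for all $t\le n$. Together with (11), this gives $\|D_t\|\le3\sqrt d/(2\eta)=24\Lambda\sqrt d/\beta$. ∎

**Proof of Theorem 2.**

*Step 1: the pool programs have large value.* Let $h^*$ attain $\mathrm{OPT}$. It is balanced, hence $L$-correctable. For the analysis only, run rule (2) on $Z_1,\ldots,Z_n$ with $h=h^*$ and $\Lambda=L$. By Theorem 1, except with probability $8dn^2e^{-L}$, the first $j$ decisions are feasible for (3) for every $j\le n$, with objective at least $(1-3\beta)j\,\mathrm{OPT}-L/\beta$. Writing $x^{(j)}=x(Z_1,\ldots,Z_j)$, we conclude that
$$\sum_{i\le j}x^{(j)}_iY_i\ge(1-3\beta)j\,\mathrm{OPT}-\frac L\beta-1\qquad(j\le n).\tag{13}$$

*Step 2: two filtrations.* Let $\omega_1,\ldots,\omega_n$ be uniform on $[0,1]$, independent of each other and of everything else. Put $B_j=\mathbf 1\{\omega_j\le x^{(j)}_j\}$.

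Let $\mathcal F_j$ be generated by $(Z_i,\omega_i)_{i\le j}$. Let $\mathcal G_j$ be generated by the multiset $\{Z_1,\ldots,Z_j\}$ together with $(Z_i,\omega_i)_{i>j}$. Then $\mathcal G_n\subseteq\cdots\subseteq\mathcal G_0$.

The pair $(B_j,Z_j)$ is $\mathcal F_j$-measurable. By equivariance, $x^{(j)}_j$ is symmetric in $Z_1,\ldots,Z_{j-1}$, so the pair is also $\mathcal G_{j-1}$-measurable. The sequence is thus adapted in both directions of time. For every bounded measurable $\varphi$,
$$\sum_j\mathbb E[B_j\varphi(Z_j)\mid\mathcal F_{j-1}]=n\,\mathbb E[\hat h_n\varphi(Z)],\tag{14}$$
$$\mathbb E[B_j\varphi(Z_j)\mid\mathcal G_j]=\frac1j\sum_{i\le j}x^{(j)}_i\varphi(Z_i).\tag{15}$$
Equation (14) follows from (4). Equation (15) follows from equivariance, because given $\mathcal G_j$ the order of the first $j$ applicants is uniform. Below we use $\sum_{j\le n}1/j\le L$.

*Step 3: correctability.* Apply Lemma 2 to $U_j=B_jV_j$ with $\gamma=\beta/16$, once forward and once backward. Denote the resulting quantities by $M^+,Q^+$ and $M^-,Q^-$. Both applications have the same $\hat Q$. Writing $\Delta=d+\|w\|^2$ and using (9) twice,
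$$Q^-(w)\le2\hat Q(w)+18L\Delta\le3Q^+(w)+36L\Delta.$$
By (14) and (15),
$$n\,\mathbb E[\hat h_nV]=M^--M^++\sum_{j\le n}\frac1j\sum_{i\le j}x^{(j)}_iV_i .$$
By the first constraint in (3), the last term has norm at most $RL$. Moreover, $RL\|w\|\le12L^2\Delta/\beta$. Inequality (8) now gives
$$n|\langle w,\mathbb E[\hat h_nV]\rangle|\le\gamma\big(Q^+(w)+Q^-(w)\big)+\frac{22400L^3+12L^2}{\beta}\Delta\le\frac\beta4Q^+(w)+\frac{25000L^3}{\beta}\Delta.$$
By (14), $Q^+(w)=n\,\mathbb E[\hat h_nq(\langle w,V\rangle)]$, so this is (1).

*Step 4: score and rate.* For $\varphi=Y$ or $\varphi=1$, let $F^+_\varphi$ be the sum in (14), and let $F^-_\varphi$ be the sum of (15) over $j$. Apply (7) with $\theta=\beta$ to $B_j\varphi(Z_j)$ in both directions. The realized sum is the same in both, so
$$(1-\beta)F^\pm_\varphi\le(1+\beta)F^\mp_\varphi+2L/\beta.$$
By (13), $F^-_Y\ge(1-3\beta)n\,\mathrm{OPT}-2L^2/\beta$. By the second constraint in (3), $F^-_1\le(1+\beta)\rho n+L^2/\beta$. Since $\beta\le1/10$,
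$$F^+_Y\ge(1-5\beta)n\,\mathrm{OPT}-4L^2/\beta,\qquad F^+_1\le(1+4\beta)\rho n+4L^2/\beta.$$
Dividing by $n$ gives the two claimed bounds. The total failure probability is at most $(8dn^2+12n+8)e^{-L}\le28dn^2e^{-L}$. ∎

**Proof of Theorem 3.** The applicants in phase $n$ are independent of $\hat h_n$. We apply Theorem 2, and then Theorem 1 conditionally on $Z_1,\ldots,Z_n$. The failure probability of the phase is at most $36dn^2e^{-L_n}=0.36\,\delta/n$. Its sum over $n=1,2,4,\ldots$ is less than $\delta$.

Suppose no phase fails. For every $u\le n$, the first $u$ applicants of phase $n$ contribute:

- an imbalance vector of norm at most $C\sqrt d\,L_n^3/\beta$;
- a score of at least $(1-8\beta)u\,\mathrm{OPT}-5L_n^2/\beta$;
- at most $(1+6\beta)\rho u+6L_n^2/\beta$ acceptances.

By time $t$, at most $1+\log_2t\le L_t$ phases have begun, and each has $L_n\le L_t$. Rejecting the first applicant costs at most $1$. Summing over the phases and substituting $\beta=\epsilon/10$ proves the theorem. ∎

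**Proof of Theorem 4.** Put $\lambda=(12\epsilon)^{-2}\ge2$ and $p=\lambda/T$, so that $(d-1)p\le1/144$. Let the category $X\in\{1,\ldots,d\}$ have distribution
$$\pi=(p,\ldots,p,\,1-(d-1)p).$$
Take $V=(e_X-\pi)/2$ and $Y\equiv1$. Then $\|V\|_1\le1$ and $\mathbb EV=0$, so $g^*=1$.

Let $n_i$ be the number of applicants in category $i$, and let $a_i\le n_i$ be the number selected. The coordinates of $2D_T=a-K_T\pi$ sum to zero. Therefore
$$\|D_T\|_1=\sum_{i\le d}(K_T\pi_i-a_i)_+\ge\sum_{i<d}\big[(\lambda-n_i)_+-p(T-K_T)\big].$$

For $i<d$, the variable $n_i$ is binomial with mean $\lambda$ and variance $\sigma^2\ge\lambda/2\ge1$. Its fourth central moment is at most $\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|n_i-\lambda|\ge\sigma/2$, so $\mathbb E(\lambda-n_i)_+\ge\sigma/4\ge\sqrt\lambda/6$. Since $p\,\mathbb E[T-K_T]\le\epsilon\lambda$,
$$\mathbb E\|D_T\|_1\ge(d-1)\Big(\frac{\sqrt\lambda}6-\epsilon\lambda\Big)=\frac{d-1}{144\,\epsilon}\ge\frac d{288\,\epsilon}.$$
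The other two bounds follow from $\|x\|_1\le\sqrt d\,\|x\|\le d\,\|x\|_\infty$. ∎

**Proof of Corollary 1.** Each attribute contributes at most $2$ to $\|\phi-\pi\|^2$, so $\|V\|\le1$. For $\epsilon\le1/2$ we have $(1-\epsilon)(1+4\epsilon)\ge1+\epsilon$. Theorem 3 therefore gives $K_T=W_T\ge(1+\epsilon)K-CL_T^3/\epsilon\ge K$. At the time $\tau\le T$ of the $K$-th acceptance, the representation loss is $\sqrt{2k}\,\|D_\tau\|_\infty/K$, and Theorem 3 bounds $\|D_\tau\|$. ∎

**Proof of Corollary 2.** We use the rescaling of [1]. If $h$ is feasible for $\theta^*$, then $\rho h/\mathbb E[h]$ is a balanced policy with rate $\rho$ and the same ratio. Hence $\mathrm{OPT}\ge\rho\theta^*$.

Let $c=CL_t^3/\epsilon$ be the additive term in Theorem 3. Then $K_t\ge W_t\ge(1-\epsilon)\rho\theta^*t-c$ and $\rho t\ge(K_t-c)/(1+\epsilon)$. Combining the two gives $W_t\ge(1-2\epsilon)\theta^*K_t-2c$. ∎

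**Proof of Corollary 3.** Run the algorithm with $\rho=1$ on an auxiliary i.i.d. stream. Each position holds either the next real applicant or one of the dummies $(e_1,0),\ldots,(e_d,0)$, and each of these $d+1$ options has probability $1/(d+1)$.

If $\mathbb E[hV]\le0$, then using $h$ on real applicants and accepting dummy $i$ with probability $-\mathbb E[hV]_i\in[0,1]$ is balanced. The auxiliary optimum is therefore at least $\mathrm{OPT}_\le/(d+1)$.

Let $s$ be the position of the $T$-th real applicant. Apply (7) to the number of real applicants in two fixed prefixes, with $\theta=\epsilon$ and with $\theta=1/2$. Except with probability $4e^{-L_T}\le\delta$,
$$\frac{T-L_T/\epsilon}{1+\epsilon}\le\frac s{d+1}\le2T+4L_T+1.$$
In particular, $L_s\le CL_T$. Dummies have score zero, so Theorem 3 at time $s$ gives the bound on $W_T$. The real imbalance equals the auxiliary imbalance minus a nonnegative vector, so the norm of its positive part is at most the norm of the auxiliary imbalance. ∎
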